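# Survey data integration with many published regressions using cumulant calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression analysis when an internal survey sample of size $n$ is supplemented by $K$ external studies. Each study fits the same working reduced model, which may be wrong, to about $m$ independent records from the same population and publishes only the result. We assume smooth estimating functions, finite moments and a continuous component in the data. We let $m$ and $K$ increase, with $K$ bounded by a power of $m$ and $K=o(n^2)$. In this setting we derive the local asymptotic minimax bound and construct a calibration estimator that attains it. The $j$th cumulant of the published estimates carries information of order $Km^{2-j}$. Suppose that only least squares coefficients, or logistic coefficients with a nonzero slope, are published, and that $n=o(Km)$. Then the reduced model can be estimated as efficiently as from the pooled records if and only if $K=o(nm)$, whereas averaging in general requires $K=o(m)$. For least squares with equal study sizes and any $n\ge0$, no estimator has local minimax error of smaller order than $1/(m\sqrt{n+1})$.

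## 1. Introduction

Survey analysts increasingly supplement their own sample with results published by others. Chen and Chen (2000) and Chatterjee et al. (2016) showed how a reduced regression fitted to a large source can improve a full regression fitted to a small one. Wang, Kim and Kim (2021) developed this idea for survey sampling. They regard the reduced model as a working model, pool the internal and external estimates of its coefficients, and calibrate the sampling weights to the pooled value. Kundu, Tang and Chatterjee (2019) and Lu and Wang (2026) give related methods, and Hu et al. (2022) derive a semiparametric efficiency bound. This theory fixes the number of sources and treats each published estimate as a normal variable centered at its population value.

In this paper, we ask how many sources can be combined, and what the best combination is when there are many. Think of clinics or local agencies that each release one fitted regression. An estimate based on $m$ records has a bias of order $1/m$, even for least squares if the working model is wrong. This bias does not average out, and it depends on features of the population that the working model leaves unspecified.

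For a fixed number of studies, Lin and Zeng (2010) proved that meta-analysis of maximum likelihood estimates is as efficient as an analysis of the pooled records. Liu and Ihler (2014) studied the higher-order loss in parametric models. When the number $K$ of studies grows, averaging is efficient for $K=o(m)$ and can fail beyond that range (Zhang, Duchi and Wainwright, 2013; Shamir, Srebro and Zhang, 2014; Rosenblatt and Nadler, 2016). Guerre and Wang (2026) consider aggregation with estimated weights. The usual remedies need further computations on the records of each study, such as a bias estimate or a gradient (Hahn and Newey, 2004; Zhang et al., 2013; Jordan, Lee and Yang, 2019). A reader of published results cannot request these. To our knowledge, the best accuracy attainable by an arbitrary function of many published estimates and an internal sample has not been determined.

We make three contributions, under the smoothness and growth conditions of Section 4.

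First, we obtain the exact efficiency bound when $K$ grows at most polynomially in $m$ and $K=o(n^2)$. It involves the spread, skewness and higher cumulants of the published estimates as well as their mean.

Second, we attain the bound by calibrating the internal sample to these cumulants. The external studies are asked for nothing further.

Third, we locate the point at which published coefficients stop being as good as the records behind them. When most records are external, and under a nondegeneracy condition that we verify for linear and logistic working models, nothing is lost for the reduced model if and only if $K=o(nm)$. Thus an internal sample multiplies the number of studies that can be combined without loss by a factor of order $n$, even when it holds a negligible share of the records. For least squares with equal sizes and no internal sample, we show that no rule for combining polynomially many estimates avoids the $1/m$ error of averaging.

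Several ingredients are borrowed. Matching the sampling behavior of a working estimator is the idea of indirect inference (Gouriéroux, Monfort and Renault, 1993). Regressing published estimates on a measure of study size is familiar in meta-analysis (Stanley and Doucouliagos, 2014). The cumulant expansions are those of Bhattacharya and Ghosh (1978), and our passage to total variation follows the splitting and integration-by-parts method of Bally and Caramellino (2016).

Section 2 gives the setup and Section 3 the estimator. Section 4 presents the efficiency theory. Section 5 determines how many sources can be integrated, and Section 6 works out the normal linear model. Section 7 concludes. All proofs are in the Appendix.

## 2. Basic Setup

Let $z=(x_1,x_2,y)$ have population law $P$, and write $Pf=\int f\,dP$. The full and the working reduced coefficients, $\beta(P)$ and $\alpha(P)$, solve
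$$
P\,U_1(\beta;x_1,x_2,y)=0,\qquad P\,U_2(\alpha;x_1,y)=0 .
$$
Neither regression model is assumed to hold.

The internal sample consists of $n$ independent pairs $(z_i,d_i)$ with law $Q$. The sampling weight $d_i$ is bounded away from zero and infinity, and $Pf=Q(df)/Q(d)$. This describes possibly informative sampling with replacement. The law $Q$ is unknown and determines $P$, so we regard every parameter as a function of $Q$. We scale the weights so that $Q(d)=1$ at the true law, and put $\tilde d_i=d_i/\sum_{i'} d_{i'}$. For $\epsilon>0$, let
$$
\mathcal N(\epsilon)=\{Q':|dQ'/dQ-1|\le\epsilon\}.
$$

There are $K$ external studies, independent of each other and of the internal sample. Study $k$ observes $(x_1,y)$ for $m_k$ independent draws from $P$, with empirical law $\hat P_k$. It publishes $m_k$ and the report $T_k=T(\hat P_k)$, where
$$
T(P)=G\big\{\alpha(P),\,P\psi(\alpha(P);x_1,y)\big\}\tag{1}
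$$
for given smooth functions $G$ and $\psi$. The main case is $T=\alpha$, but (1) also allows standard errors to accompany the coefficients. If $T(\hat P_k)$ is undefined, the study reports a fixed value. Put $m=\min_km_k$ and $M=\sum_km_k$.

A report need not have moments, so we use the cumulants of its Taylor polynomials in the centered sample means. For a polynomial of high enough degree, the $j$th cumulant tensor has the expansion
$$
m_k^{1-j}\big(c_{j0}+c_{j1}m_k^{-1}+c_{j2}m_k^{-2}+\cdots\big);\tag{2}
$$
see Bhattacharya and Ghosh (1978) and Hall (1992, Theorem 2.1). Each $c_{jl}$ is again a functional of the form (1), with $\psi$ enlarged to contain products of derivatives of $U_2$ and $\psi$. In particular, $c_{10}=T(P)$, $b=c_{11}$ is the leading bias coefficient, and $V=c_{20}$ is the asymptotic covariance matrix.

The existing methods use only the term $c_{10}$. For example, the size-weighted average $\sum_km_kT_k/M$ has approximate variance $V/M$ and bias $Kb/M$. If $b\neq0$, the bias is negligible only when $K^2=o(M)$.

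We identify symmetric tensors with vectors, using the Frobenius inner product. For a tensor $c$ of order $j$, write $c[\xi]=\langle c,\xi^{\otimes j}\rangle$ and $\|c\|_V=|(V^{-1/2})^{\otimes j}c|$.

## 3. Proposed Approach

Fix an integer $J\ge3$. Let $\theta$ stack $\beta$ and the $c_{jl}$ with $1\le j\le J$ and $0\le l\le J$. Let $\varphi(z)$ be the influence function of $\theta$ at $P$, with blocks $\varphi_\beta$ and $\varphi_{jl}$, and put $\Omega=Q(d^2\varphi\varphi^\top)$. This matrix may be singular.

By (2), the cumulants of $Y_k=m_k^{1/2}T_k$ are approximately
$$
\gamma_{jk}=\sum_{l=0}^Jm_k^{1-j/2-l}\,c_{jl},\qquad j=1,\dots,J.\tag{3}
$$
Write $\gamma_k=(\gamma_{1k},\dots,\gamma_{Jk})$, and write the whole array as $\gamma=A\theta$. The matrix $A$ depends only on the study sizes. Let $\Sigma$ be block diagonal, with block $j!\,V^{\otimes j}$ in position $(j,k)$.

The internal sample and the reports each provide an estimate of $\gamma$. The method reconciles the two in three steps.

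**Step 1.** Evaluate $\theta$ and its influence function at the weighted empirical law of the internal sample. Call the results $\tilde\theta$ and $\hat\varphi_i=\hat\varphi(z_i)$. Put $\hat\Omega=n\sum_i\tilde d_i^2\hat\varphi_i\hat\varphi_i^\top$, and obtain $\hat\Sigma$ by substituting the internal estimate of $V$.

**Step 2.** Define the Appell polynomials $B_j$ by
$$
\exp\Big(\xi^\top Y-\sum_{j=1}^J\frac{\gamma_{jk}[\xi]}{j!}\Big)=\sum_{j\ge0}\frac{B_j(Y;\gamma_k)[\xi]}{j!}.\tag{4}
$$
The quantity $B_j(Y_k;\gamma_k)+\gamma_{jk}$ involves only cumulants of order below $j$. For $j=1,\dots,J$ in turn, evaluate it at the cumulants already fitted. Regress it across studies on $m_k^{1-j/2-l}$, $l=0,\dots,J$, by ordinary least squares, and let $\hat\gamma_{jk}$ be the fitted values. When the sizes are equal, these are the sample cumulants of the $Y_k$.

**Step 3.** Let $D$ be the projection that sets the $c_{10}$ block to zero and keeps all other blocks. Compute
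$$
\hat C=\frac{\hat\Omega+K^{-1/2}D}{n},\qquad
\hat\lambda=A^\top(A\hat CA^\top+\hat\Sigma)^{-1}(\hat\gamma-A\tilde\theta),\qquad
\hat\theta=\tilde\theta+\hat C\hat\lambda .\tag{5}
$$

**Remark 1.** Define the calibration weights $\hat w_i=\tilde d_i(1+\tilde d_i\hat\varphi_i^\top\hat\lambda)$. The $\beta$ and $c_{10}$ blocks of $\hat\theta$ equal those of $\tilde\theta+\sum_i\hat w_i\hat\varphi_i$. These weights do not depend on $U_1$, so one set serves every full model. The term $K^{-1/2}D$ protects against directions in which $\Omega$ is singular.

## 4. Theoretical properties

We hold $Q$, $J$ and all dimensions fixed, and use the following conditions.

- **C1.** $U_1$ and $U_2$ are negative gradients of convex functions of the parameter. Their population roots exist, and the population Jacobians there are nonsingular. The functions $U_1,U_2,\psi$ are infinitely differentiable in the parameter. On a fixed neighborhood of the true value, each derivative, including that of order zero, is bounded by a function of $z$ with all moments finite. The function $G$ is infinitely differentiable near its true argument.

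- **C2.** There are an open Euclidean ball $O$ and a map $\zeta$ from $O$ to the space of $(x_1,y)$ with three properties. The law of $(x_1,y)$ dominates a positive multiple of the image of Lebesgue measure under $\zeta$. The functions $U_2(\alpha;\zeta(u))$ and $\psi(\alpha;\zeta(u))$ are infinitely differentiable in $(\alpha,u)$. The set $\{\varphi_{10}(\zeta(u)):u\in O\}$ lies in no affine hyperplane.

- **C3.** $m\to\infty$, $\max_km_k=O(m)$ and $K=O(m^{J/2-1})$.

- **C4.** $K\to\infty$ and $K=o(n^2)$.

C2 asks for a continuous component in the data and implies that $V$ is positive definite. C3 allows any polynomial growth of $K$ once $J$ is large enough. C4 controls the linearization error in the internal sample. It covers the critical range $K\asymp nm$ of Section 5 whenever $m=o(n)$.

In the two examples below, $T=\alpha$ and $x=(1,x_1^\top)^\top$, where $x_1\in\mathbb R^q$ and $q\ge1$. All moments of $(x_1,y)$ are finite. We write $H=-P\,\partial U_2/\partial\alpha^\top$, so that $\varphi_{10}=H^{-1}U_2$.

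**Example 1 (least squares).** Here $U_2=x(y-x^\top\alpha)$, and $(x_1,y)$ has a density that is bounded below on some ball. C2 holds because a nonconstant polynomial is not constant on a ball.

**Example 2 (logistic regression).** Here $y$ is binary and $U_2=x(y-\pi)$, with $\pi=\{1+\exp(-x^\top\alpha)\}^{-1}$. We suppose that $\alpha(P)$ exists and has a nonzero slope vector, and that $P(x_1\in\cdot\,,\,y=0)$ has a density that is bounded below on some ball. On that ball, $\pi$ satisfies no nontrivial polynomial equation whose coefficients are polynomials in $x_1$. This gives C2.

### 4.1 What the reports contain

For tensors $g=(g_1,\dots,g_J)$ with $g_2$ positive definite, let $e_g$ be the function with Fourier transform
$$
\exp\Big(ig_1[\xi]-\frac{g_2[\xi]}2\Big)\sum_{\nu=0}^J\frac1{\nu!}\Big(\sum_{j=3}^J\frac{i^jg_j[\xi]}{j!}\Big)^{\nu}.
$$
Then $e_g=\phi_g(1+u_g)$, where $\phi_g$ is the $N(g_1,g_2)$ density and $u_g$ is a polynomial. Fix a smooth function $\chi:\mathbb R\to[1/4,2]$ with bounded derivatives such that $\chi(u)=1+u$ for $|u|\le1/2$. Let $p_g$ be the probability density proportional to $\phi_g\,\chi(u_g)$.

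**Theorem 1.** *Suppose that C1–C3 hold. There is $\epsilon_0>0$ such that, uniformly over $Q'\in\mathcal N(\epsilon_0)$, the total variation distance between the law of $(Y_1,\dots,Y_K)$ and $\bigotimes_kp_{\gamma_k(Q')}$ is $O(m^{-1/4})$.*

The proof is in Appendix A. The theorem says that the reports depend on the population, asymptotically, only through the finitely many coefficients in (3). Because the approximation is in total variation, it applies to every function of the reports.

### 4.2 The efficiency bound

For $h$ in the range of $\Omega$, with blocks $h_{jl}$, define
$$
\begin{aligned}
\mathcal I(h)&=n\,h^\top\Omega^+h+(Ah)^\top\Sigma^{-1}Ah\\
&=n\,h^\top\Omega^+h+\sum_{k=1}^K\sum_{j=1}^J\frac{m_k^{2-j}}{j!}\Big\|\sum_{l=0}^J\frac{h_{jl}}{m_k^{l}}\Big\|_V^2 ,
\end{aligned}\tag{6}
$$
where $\Omega^+$ is the Moore–Penrose inverse. For a scalar target $\tau=a^\top\theta$, put
$$
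\mathcal V=\sup_{h\in\operatorname{ran}\Omega,\ h\ne0}\frac{(a^\top h)^2}{\mathcal I(h)},\qquad
\hat{\mathcal V}=a^\top\{\hat C-\hat CA^\top(A\hat CA^\top+\hat\Sigma)^{-1}A\hat C\}a .\tag{7}
$$

**Theorem 2.** *Suppose that C1–C4 hold. Let $\tau$ be either a nonzero linear function of $c_{10}$, or a linear function of $\beta$ with $\liminf n\mathcal V>0$.*

*(a) Let $L\ge0$ be symmetric, continuous and nondecreasing on $[0,\infty)$. Every sequence of estimators $\check\tau$ based on the internal sample and the reports satisfies*
$$
\lim_{c\to\infty}\ \liminf\ \sup_{Q'\in\mathcal N(c/\sqrt n)}E_{Q'}L\Big(\frac{\check\tau-\tau(Q')}{\mathcal V^{1/2}}\Big)\ \ge\ E\,L\{N(0,1)\}.
$$

*(b) Let $\hat\tau=a^\top\hat\theta$. For every $c$, and along every sequence $Q'\in\mathcal N(c/\sqrt n)$,*
$$
\mathcal V^{-1/2}\{\hat\tau-\tau(Q')\}\to N(0,1)
$$
*in distribution, and $\hat{\mathcal V}/\mathcal V\to1$ in probability. Thus $\hat\tau$ attains the bound in (a) for every bounded $L$.*

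The proof is in Appendix B. The condition $\liminf n\mathcal V>0$ holds whenever the influence function of $\tau$ is not a function of $(x_1,y)$ alone; see (A.4).

Keeping only $j=1$ and $l=0$ in (6) gives the familiar external information $M\|h_{10}\|_V^2$. The terms with $j=1$ and $l\ge1$ show that a change in the population value can be masked by a change in the bias. The terms with $j\ge2$ add information. In order of magnitude, one report is worth $m$ records for its mean, one record for its variance, and $1/m$ of a record for its skewness.

## 5. Multiple data integration and its limits

Let $\tau=a^\top c_{10}$ with $a\ne0$, and put $\sigma^2=a^\top Va$. When $n=o(M)$, an analyst who holds all the individual records has efficiency bound $\{1+o(1)\}\sigma^2/M$. We compare $\mathcal V$ with this benchmark. The comparison depends on whether the bias is locally determined by the center and spread of the reports.

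- **C5.** The function $a^\top\varphi_{11}$ is not $P$-almost surely a linear combination of the components of $\varphi_{10}$ and $\varphi_{20}$.

**Theorem 3.** *Suppose that C1–C4 hold and $n=o(M)$.*

*(a) We have $\{1-o(1)\}\sigma^2/M\le\mathcal V\le\sigma^2/M+O\{1/(nm^2)\}$.*

*(b) Under C5, $M\mathcal V\to\sigma^2$ if and only if $K=o(nm)$. Condition C5 holds for every $a\neq0$ in Examples 1 and 2.*

*(c) If all sizes are equal and $K/(nm)\to r\in(0,\infty)$, then $M\mathcal V\to\sigma^2+r\,\Gamma(r)$, where*
$$
\Gamma(r)=\sup\Big\{\frac{(a^\top g_{11})^2}{g^\top\Omega^+g+r\|g_{30}\|_V^2/6}:\ g\in\operatorname{ran}\Omega,\ g_{10}=0,\ g_{20}=0\Big\}
$$
*and $0/0=0$.*

The proof is in Appendix C. At the threshold, the spread of the reports determines $V$ with negligible error. Their skewness carries information of the same order as the internal sample, and their higher cumulants are negligible.

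Some condition like C5 is needed. If least squares studies also publish their cross-product matrices, the pooled fit can be reconstructed and nothing is lost for any $K$.

The next theorem does not require C4, and it allows $n=0$.

**Theorem 4.** *In Example 1, let all sizes equal $m\to\infty$, let $K$ be bounded by a fixed power of $m$, and let $n\ge0$ be arbitrary. Let $\tau=a^\top\alpha$ with $a\ne0$. For every $\epsilon\in(0,1)$ there is $c>0$ such that, for all large $m$, every estimator $\check\tau$ satisfies*
$$
\sup_{Q'\in\mathcal N(\epsilon/\sqrt{n+1})}\ \Pr\nolimits_{Q'}\Big\{|\check\tau-\tau(Q')|\ge\frac{c}{m\sqrt{n+1}}\Big\}\ge\frac13 .
$$
*The constant $c$ may depend on $Q$, $a$, $\epsilon$ and the power.*

The proof is in Appendix D. The order cannot be improved when this term dominates the sampling error $M^{-1/2}$. Indeed, Theorem 1 shows that the average report is $\bar T=\sum_lc_{1l}m^{-l}+O_p(M^{-1/2})$. Hence $\bar T$ has error $O_p(M^{-1/2}+m^{-1})$. If $n\to\infty$, the corrected average $\bar T-\sum_{l\ge1}\tilde c_{1l}m^{-l}$ has error $O_p(M^{-1/2}+m^{-1}n^{-1/2})$. Thus polynomially many least squares reports of equal size are worth at most of order $(n+1)m^2$ records.

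## 6. Application to the normal linear model

Published coefficients of a reduced model are usually thought to say nothing about the coefficient of an omitted covariate. With many studies this is no longer true.

Let $(x_1,x_2,y)$ be nondegenerate normal, with $x_2$ scalar, and let $d\equiv1$. The studies report as in Example 1, and the analyst does not assume normality. Let $\tau$ be the coefficient of $x_2$ in the full least squares regression, and let $\sigma_0^2/n$ be the asymptotic variance of its internal estimator. Let $\rho$ be the partial correlation of $x_2$ and $y$ given $x_1$.

**Corollary 1.** *In this model, under C3 and C4, Theorem 2 applies to $\tau$, and*
$$
\frac{n\mathcal V}{\sigma_0^2}=1-2\rho^2(1-\rho^2)\frac{K_e}{n+K_e}+o(1),\qquad K_e=K+\frac{qnK}{n+3K}.
$$

The proof is in Appendix E. The same expression is the two-phase efficiency bound with $K_e$ individual records of $(x_1,y)$; see Robins, Rotnitzky and Zhao (1994). For the omitted covariate, each report is therefore worth between one and $q+1$ records, whatever the size of its study.

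Suppose in addition that $\rho\ne0$ and $n=o(M)$. By Theorem 3 and Corollary 1, the reports are as good as all the external records, for both $\alpha$ and $\tau$, exactly when
$$
K/n\to\infty\quad\text{and}\quad K/(nm)\to0 .
$$

**Remark 2.** For the slope of the reduced model with $q=1$, Appendix E gives
$$
\frac{\sigma^2}{\Gamma(r)}=\frac16+\frac{9}{6/r+36+54/(1+3r)} .
$$
Without the skewness term in its definition, $\Gamma(r)$ would equal $6\sigma^2$. With it, $\Gamma(r)$ tends to $12\sigma^2/5$ as $r$ increases.

## 7. Conclusion

Many published estimates differ from a few in two ways. Their common bias limits what they reveal about the reduced model, and their distribution reveals features of the population that no single estimate does. Formula (6) accounts for both effects, and calibration to the cumulants attains the resulting bound.

Our results do not cover fixed study sizes, superpolynomial $K$, purely discrete data, or studies drawn from different populations. The last restriction matters in practice, because heterogeneity between studies also contributes to the spread of the reports. The exact constant without C4 remains open.

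## Appendix

A quantity is called *negligible* if it is $O(m^{-R})$ for every $R$. Constants are uniform over $Q'\in\mathcal N(\epsilon_0)$, where $\epsilon_0$ is small.

Suppose that $g_2$ is near $V$ and $g_3,\dots,g_J=O(m^{-1/2})$. Then $|u_g(Y)|>1/2$ only when $|Y-g_1|$ exceeds a positive power of $m$. Hence, for every $R$,
$$
\int(1+|Y-g_1|)^R\,|p_g-e_g|\,dY\quad\text{is negligible.}\tag{A.1}
$$

### A. Proof of Theorem 1

Consider one study, and write $m$ for its size and $T$ for its report. Evaluate all $c_{jl}$ at $Q'$, and let $P'$ be the corresponding population law. Put $Z=m^{1/2}(T-c_{10})$. Let $e$ be the function $e_g$ with $g$ given by (3), translated by $-m^{1/2}c_{10}$, and let $\hat e$ be its Fourier transform.

**Lemma A1.** *For every $\eta>0$, $\Pr(|Z|>m^\eta)$ is negligible. For $\eta$ small enough,*
$$
\int_{|\xi|\le m^\eta}\big|Ee^{i\xi^\top Z}-\hat e(\xi)\big|\,d\xi=O(m^{-(J-1)/2}).
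$$

*Proof.* Let $W$ collect $U_2$, $\psi$ and their derivatives up to order $J+1$ at $\alpha(P')$. Put $S=m^{-1/2}\sum_i(W_i-P'W)$. By Rosenthal's inequality, outside an event of negligible probability, $|S|$ is smaller than any given positive power of $m$ and the sample means of the envelopes in C1 are bounded.

On that event the estimating equation has a root near $\alpha(P')$ with nonsingular Jacobian. By convexity it is the only root. Taylor expansion of the equation and of (1) gives
$$
Z=Z_J+O(m^{-J/2}),\qquad Z_J=\Lambda S+\sum_{\nu=1}^Jm^{-\nu/2}q_\nu(S),
$$
where the matrix $\Lambda$ and the coefficients of the polynomials $q_\nu$ are bounded. This proves the first assertion.

Expand $\exp\{i\xi^\top(Z_J-\Lambda S)\}$ in powers of $m^{-1/2}$ through order $J$. This reduces $Ee^{i\xi^\top Z_J}$ to derivatives, at $\Lambda^\top\xi$, of the characteristic function of $S$. That function is $\exp\{m\log f_W(\cdot/\sqrt m)\}$, where $f_W$ is the characteristic function of $W-P'W$. Taylor expansion of $\log f_W$ and its derivatives gives, for $|\xi|\le m^{1/8}$,
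$$
Ee^{i\xi^\top Z_J}=e^{-c_{20}[\xi]/2}\sum_{\nu=0}^Jm^{-\nu/2}\pi_\nu(\xi)+O\{m^{-(J+1)/2}(1+|\xi|)^{C}\},\tag{A.2}
$$
with polynomials $\pi_\nu$. This step does not require the covariance matrix of $W$ to be nonsingular.

All moments are finite, so (A.2) may be differentiated in $\xi$. Comparing derivatives at zero with (2) identifies $\pi_\nu$ as the coefficient of $m^{-\nu/2}$ in the formal series
$$
\exp\Big\{\sum_{(j,l)\ne(1,0),(2,0)}m^{1-j/2-l}\,i^jc_{jl}[\xi]/j!\Big\}.
$$
The function $\hat e$ has the same expansion as (A.2) through order $m^{-(J-2)/2}$. It therefore differs from the main term of (A.2) by at most $Cm^{-(J-1)/2}e^{-c|\xi|^2}$.

Finally, replacing $Z_J$ by $Z$ costs $O\{m^{-J/2}(1+|\xi|)\}$. Integrating the three errors over $|\xi|\le m^\eta$ proves the lemma. ∎

**Lemma A2.** *For every integer $\nu$ there is an event $\mathcal G$, on an enlarged probability space, such that $\Pr(\mathcal G^c)$ is negligible and $|E(e^{i\xi^\top Z}1_{\mathcal G})|\le C|\xi|^{-\nu}$ for all $\xi\ne0$.*

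*Proof.* By C2, for each unit vector $\omega$ the function $\omega^\top\varphi_{10}\circ\zeta$ has a nonzero partial derivative somewhere. The unit sphere is compact. So there are finitely many closed balls $O_s\subset O$, coordinate derivatives $\partial_s$ and a constant $c>0$ such that every $\omega$ has an index $s$ with
$$
|\partial_s(\omega^\top\varphi_{10}\circ\zeta)|\ge2c\quad\text{on }O_s.\tag{A.3}
$$

Let $f_s$ be the density on $O_s$ obtained by rescaling $\exp\{-1/(1-|u|^2)\}$. For every $i\ge1$, the ratio $\partial_s^if_s/f_s$ has mean zero and finite variance under $f_s$.

For small $\epsilon>0$, C2 allows us to generate each record as follows. With probability $\epsilon$ for each $s$, it receives label $s$ and equals $\zeta(u)$ with $u\sim f_s$. Otherwise it is unlabeled and is drawn from the remaining part of its law.

Let $\mathcal G$ be the event on which three things hold:

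1. Each label occurs between $\epsilon m/2$ and $2\epsilon m$ times.
2. The unlabeled sample means of $U_2$, $\psi$ and their first derivatives are within $\epsilon$ of their expectations, uniformly near $\alpha(P)$.
3. The unlabeled sample means of the envelopes up to order $\nu+2$ are bounded by a large constant.

Rosenthal's inequality on a finite net shows that $\Pr(\mathcal G^c)$ is negligible. The event $\mathcal G$ does not involve the variables $u$.

Condition on the labels and the unlabeled records, on $\mathcal G$. Take $\epsilon$ and $\epsilon_0$ small. Then, for all values of the variables $u$, the root exists near $\alpha(P)$ and its Jacobian is uniformly nonsingular. Also, the influence function $\hat\varphi_{10}$ at the empirical law of the study satisfies $|\partial_s\{(\hat\varphi_{10}-\varphi_{10})\circ\zeta\}|\le c$ on each $O_s$.

Put $\omega=\xi/|\xi|$, choose $s$ from (A.3), and let $I$ be the set of records with label $s$. Condition also on the $u_i$ with $i\notin I$. Define
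$$
\Phi=\omega^\top Z,\qquad \mathcal D=m^{-1/2}\sum_{i\in I}\partial_{s,u_i},\qquad f=\prod_{i\in I}f_s(u_i).
$$
Implicit differentiation gives $\mathcal D\Phi=m^{-1}\sum_{i\in I}\partial_s(\omega^\top\hat\varphi_{10}\circ\zeta)(u_i)$. The summands have a common sign, so $|\mathcal D\Phi|\ge c\epsilon/2$. The derivatives of $T$ with respect to a common shift of the $u_i$, $i\in I$, are bounded. Hence $\mathcal D^j\Phi=O(1)$ for $1\le j\le\nu+1$.

Integrating by parts $\nu$ times gives
$$
\Big|\int e^{i|\xi|\Phi}f\Big|\le C|\xi|^{-\nu}\sum_{j=0}^\nu\int|\mathcal D^jf| .
$$
The ratio $\mathcal D^jf/f$ is $m^{-j/2}$ times a sum of products of independent mean-zero factors. Products over different sets of records are orthogonal. There are $O(m^j)$ such sets, each with boundedly many terms. So the ratio is bounded in $L_2(f)$, and $\int|\mathcal D^jf|=O(1)$. ∎

*Proof of Theorem 1.* Take $\eta$ from Lemma A1, and then take $\nu$ large in Lemma A2. By Fourier inversion, the law of $Z$ restricted to $\mathcal G$ has a density that differs from $e$ by $O(m^{-(J-1)/2})$ in supremum norm.

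Outside the centered ball of volume $m^{1/4}$, both functions have negligible absolute integral. Together with (A.1), this bounds the total variation distance for one study by $O(m^{3/4-J/2})$. Summing over the $K=O(m^{J/2-1})$ studies completes the proof. ∎

### B. Proof of Theorem 2

By Theorem 1 we may take the $Y_k$ to be independent with densities $p_{\gamma_k(Q')}$. In part (a), it suffices to treat bounded $L$, by truncation.

Under C1, Taylor expansion gives the following for the internal sample and for bounded $s$ with $Qs=0$:
$$
\tilde\theta-\theta=\frac1n\sum_id_i\varphi(z_i)+O_p(n^{-1}),\qquad
\frac1n\sum_i|\hat\varphi_i-\varphi(z_i)|^2=O_p(n^{-1}),
$$
$$
\theta\{(1+s)Q\}-\theta=Q(sd\varphi)+O(\|s\|_\infty^2).
$$
We call these the *internal expansions*. By contiguity of the internal samples, the first two also hold along sequences $Q'\in\mathcal N(c/\sqrt n)$.

**A dual formula.** We claim that
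$$
\mathcal V=\min_vR_0(v),\qquad R_0(v)=n^{-1}(a-A^\top v)^\top\Omega\,(a-A^\top v)+v^\top\Sigma v .\tag{A.4}
$$
Write $a^\top h=(a-A^\top v)^\top h+v^\top Ah$. The Cauchy–Schwarz inequality gives $(a^\top h)^2\le R_0(v)\,\mathcal I(h)$ for all $v$ and all $h\in\operatorname{ran}\Omega$.

Let $v_0$ minimize $R_0$, and put $a_0=a-A^\top v_0$ and $h_0=\Omega a_0/n$. The first-order condition is $\Sigma v_0=Ah_0$. It implies $a^\top h_0=\mathcal I(h_0)=R_0(v_0)$, which proves (A.4).

From now on put $h=h_0/\mathcal V^{1/2}$. Then $\mathcal I(h)=1$, $a^\top h=\mathcal V^{1/2}$ and $|h|=O(n^{-1/2})$. Moreover,
$$
\|AD\|=O(K^{1/2}),\qquad\max_{j,k}|(Ah)_{jk}|\to0 .\tag{A.5}
$$
The first bound holds because the entries of $AD$ are bounded. For the second, $(Ah)_{jk}=O(n^{-1/2})$ when $j\ge2$, and $(Ah)_{1k}=m_k^{1/2}h_{10}+O(n^{-1/2})$. Since $\mathcal I(h)=1$, some $k$ has $(Ah)_{1k}=O(K^{-1/2})$. The sizes are comparable, so every $k$ has $(Ah)_{1k}=O(K^{-1/2}+n^{-1/2})$.

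**Lemma A3.** *Let $\gamma=\gamma(Q')$, and let $B$ be the array with blocks $B_{jk}=B_j(Y_k;\gamma_k)$, $1\le j\le J$. Then $|\hat\gamma-\gamma|=O_p(1)$. If $v\in\operatorname{ran}A$ is nonrandom, $|v|=O(1)$ and $\|v\|_\infty\to0$, then $v^\top(\hat\gamma-\gamma)=v^\top B+o_p(1)$.*

*Proof.* The first $J$ cumulants of $e_{\gamma_k}$ are exactly $\gamma_k$. By (4) and (A.1), each $B_{jk}$ has negligible mean and bounded moments.

Let $\Pi_j$ be the projection used in the $j$th regression of Step 2. Its rank is at most $J+1$, and it fixes the sequence $(\gamma_{jk})_k$. Put $\delta=\hat\gamma-\gamma$. Multiplying (4) by $\exp(-\sum_l\delta_{lk}[\xi]/l!)$ gives
$$
B_j(Y_k;\hat\gamma_k)=B_{jk}-\delta_{jk}+r_{jk}.
$$
Each entry of $r_{jk}$ is a linear combination of products of entries of $B_{ik},\delta_{l_1k},\dots,\delta_{l_\nu k}$, with all $l_1,\dots,l_\nu<j$. In each product, either $i\ge1$ and $\nu\ge1$, or $i=0$ and $\nu\ge2$. By construction, $\Pi_j$ annihilates the left side. Therefore
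$$
\delta_j=\Pi_j(B_j+r_j).\tag{A.6}
$$

We use induction on $j$, noting that $r_1=0$. Suppose that $|\delta_l|=O_p(1)$ for $l<j$. Expand each $\delta_l$ in a nonrandom orthonormal basis of the range of $\Pi_l$. For a nonrandom scalar sequence $v$, each entry of $\sum_kv_kr_{jk}$ becomes a finite combination, with $O_p(1)$ coefficients, of sums
$$
\sum_kv_k\,w_{1k}\cdots w_{\nu k}\,B_{ik},
$$
where $w_1,\dots,w_\nu$ are nonrandom unit vectors.

If $i\ge1$, such a sum has negligible mean and variance $O(\|v\|_\infty^2)$. If $i=0$, it is at most $\|v\|_\infty\sum_k|w_{1k}w_{2k}|\le\|v\|_\infty$ in absolute value. Hence $\sum_kv_kr_{jk}=O_p(\|v\|_\infty)+o_p(1)$.

Let $v$ run through an orthonormal basis of the range of $\Pi_j$. Then (A.6) gives $|\delta_j|=O_p(1)$, which completes the induction. Taking $\|v\|_\infty\to0$ gives the second assertion. ∎

*Proof of part (b).* Put $C=(\Omega+K^{-1/2}D)/n$. The $c_{10}$ block of $\Omega$ is positive definite, so $\Omega+D$ is positive definite. Hence $C\succeq cK^{-1/2}n^{-1}I$ for some $c>0$.

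By the internal expansions, uniformly in $w$,
$$
(w^\top\hat\Omega w)^{1/2}=\{1+o_p(1)\}(w^\top\Omega w)^{1/2}+O_p(n^{-1/2})|w| .
$$
C4 gives $n^{-1}=o(K^{-1/2})$. Thus $\hat C=\{1+o_p(1)\}C$ as quadratic forms, and likewise $\hat\Sigma=\{1+o_p(1)\}\Sigma$. For the same reason,
$$
\tilde\theta-\theta(Q')=\bar\varphi+r,\qquad |C^{-1/2}\bar\varphi|=O_p(1),\qquad|C^{-1/2}r|=o_p(1),\tag{A.7}
$$
where $\bar\varphi=n^{-1}\sum_i\{d_i\varphi(z_i)-Q'(d\varphi)\}$.

Define $R$ and $\hat R$ as in (A.4), with $(\Omega/n,\Sigma)$ replaced by $(C,\Sigma)$ and $(\hat C,\hat\Sigma)$. Since $|v_0|^2=O(\mathcal V)$, (A.5) gives
$$
R(v_0)-\mathcal V=\frac{|Da_0|^2}{nK^{1/2}}\le\frac{2|Da|^2+O(K\mathcal V)}{nK^{1/2}}=o(\mathcal V).
$$
Here we used C4 and the fact that either $Da=0$ or $\liminf n\mathcal V>0$.

Let $\hat v$ minimize $\hat R$, so that $\hat{\mathcal V}=\hat R(\hat v)$. Because $R\ge R_0\ge\mathcal V$, both $R(\hat v)$ and $\hat{\mathcal V}$ equal $\{1+o_p(1)\}\mathcal V$. The parallelogram identity then yields
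$$
(\hat v-v_0)^\top(ACA^\top+\Sigma)(\hat v-v_0)=o_p(\mathcal V).\tag{A.8}
$$

By (5),
$$
\hat\tau-\tau(Q')=(a-A^\top\hat v)^\top\{\tilde\theta-\theta(Q')\}+\hat v^\top(\hat\gamma-\gamma).
$$
By (A.7), (A.8) and Lemma A3, we may replace $\hat v$ by $v_0$ at a cost of $o_p(\mathcal V^{1/2})$. The vector $v_0/\mathcal V^{1/2}=\Sigma^{-1}Ah$ lies in the range of $A$, because the blocks of $\Sigma$ do not depend on $k$. By (A.5) it satisfies the conditions of Lemma A3. Hence
$$
\hat\tau-\tau(Q')=a_0^\top\bar\varphi+v_0^\top B+o_p(\mathcal V^{1/2}).
$$

For a normal vector with covariance $V$, the $B_j$ are the Hermite tensors. They are uncorrelated, with covariances $j!V^{\otimes j}$. So the covariance matrix of $B$ is $\{1+o(1)\}\Sigma$, and the two leading terms have total variance $\{1+o(1)\}R_0(v_0)=\{1+o(1)\}\mathcal V$.

Lyapunov's condition holds for the external terms by (A.5). It holds for the internal terms because all moment norms are equivalent on the finite-dimensional span of the components of $d\varphi$. This proves (b). ∎

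*Proof of part (a).* Fix $\epsilon>0$. Take an orthonormal basis of the span of the components of $d\varphi$ in $L_2(Q)$. Truncate and center its elements, and then make them biorthogonal to the original basis. For a high enough truncation level, this produces a function $s$ with
$$
Qs=0,\quad Q(sd\varphi)=h,\quad\|s\|_\infty=O(n^{-1/2}),\quad
h^\top\Omega^+h\le Qs^2\le(1+\epsilon)h^\top\Omega^+h .
$$
In the same way, choose a fixed bounded mean-zero vector $s_0$ with $Q(d\varphi_{10}s_0^\top)=I$.

For $t$ in a bounded set, put $Q_t=(1+ts+\lambda_t^\top s_0)Q$. By the inverse function theorem and the internal expansions, we can choose $\lambda_t=O(n^{-1})$ so that $c_{10}(Q_t)=c_{10}+th_{10}$ exactly. Then $\theta(Q_t)=\theta+th+Dr_t$ with $r_t=O(n^{-1})$. By (A.5) and C4,
$$
|\gamma(Q_t)-\gamma(Q)-tAh|=O(K^{1/2}/n)\to0,\qquad
\tau(Q_t)-\tau(Q)=\{t+o(1)\}\mathcal V^{1/2}.
$$

Subtract $\gamma_{1k}(Q)$ from $Y_k$. The parameters of the densities $p_g$ then converge, uniformly in $k$, to $(0,V,0,\dots,0)$. Near this point the derivatives of $\log p_g$ in $g$ are bounded by polynomials in $Y$, and the densities have Gaussian tails. At the point itself the scores are $(j!V^{\otimes j})^{-1}B_j$, so the information matrix has blocks $(j!V^{\otimes j})^{-1}$.

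By (A.5), the parameter increments tend to zero uniformly and have a bounded sum of squares. Expand the log likelihood ratio of the reports and the internal sample to third order. Lyapunov's theorem gives
$$
\log\mathrm{LR}_t=tI_n^{1/2}\Delta_n-\tfrac12t^2I_n+o_p(1),\qquad\Delta_n\to N(0,1),
$$
where $I_n=nQs^2+(Ah)^\top\Sigma^{-1}Ah\in[1,1+\epsilon]$.

Use $tI_n^{1/2}$ as the local parameter. The Hájek–Le Cam theorem states that, in a locally asymptotically normal family with unit information, the local asymptotic minimax risk for this parameter is at least the expected loss of a standard normal variable (van der Vaart and Wellner, 1996, Theorem 3.11.5).

Any finite set of the laws $Q_t$ lies in $\mathcal N(c/\sqrt n)$ for some $c$. Thus the left side in (a) is at least $E\,L\{(1+\epsilon)^{-1/2}N(0,1)\}$. Let $\epsilon\to0$. ∎

### C. Proof of Theorem 3

**Lemma A4.** *Let $a\neq0$. In Example 1, for every $J$, the function $a^\top\varphi_{11}$ and the components of $\varphi_{10},\dots,\varphi_{J0}$ are linearly independent. In Example 2, C5 holds.*

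*Proof.* In Example 1, put $e=y-x^\top\alpha$. The influence functions are polynomials in $(x_1,e)$, and an almost sure identity between them is a polynomial identity.

The error $T-\alpha=m^{-1}\sum_i\hat H^{-1}x_ie_i$ is linear in the residuals. Thus, for $j\ge2$, $c_{j0}$ is a polynomial in $H^{-1}$ and in joint moments of $(x,e)$ of degree at most $j$ in $e$. Degree $j$ arises only when one record supplies all $j$ residuals. Those terms contribute $P\{(H^{-1}x)^{\otimes j}e^j\}$ to $c_{j0}$. The dependence on $H$ and $\alpha$ adds to the influence function only terms of degree at most one in $e$. Hence
$$
\varphi_{j0}=(H^{-1}x)^{\otimes j}e^j+\text{terms of lower degree in }e .
$$
This also holds for $j=1$, where $\varphi_{10}=H^{-1}xe$.

The distinct components of $x^{\otimes j}$ are the monomials of degree at most $j$ in $x_1$. So the components of $\varphi_{10},\dots,\varphi_{J0}$ are linearly independent. A combination of them with degree at most one in $e$ must be $e$ times an affine function of $x_1$.

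On the other hand, $b=-H^{-1}P\{x\,(x^\top H^{-1}x)\,e\}$. Thus $a^\top\varphi_{11}$ has degree one in $e$. Its coefficient of $e$ is $-(a^\top H^{-1}x)(x^\top H^{-1}x)$ plus an affine function, and has degree at least two in $x_1$. This proves the first assertion.

In Example 2, put $\pi'=\pi(1-\pi)$ and $\pi''=\pi'(1-2\pi)$. The second-order expansion of the root gives
$$
b=-H^{-1}P\big[x\{\pi'(y-\pi)\,x^\top H^{-1}x+\tfrac12\pi''\,x^\top Vx\}\big].
$$
The influence functions of $\alpha$, $H$ and $V$ are polynomials in $(x_1,y,\pi)$ of degree at most two in $\pi$. The coefficient of $\pi^3$ in $a^\top\varphi_{11}$ is the nonzero polynomial $-(a^\top H^{-1}x)\,x^\top(H^{-1}+V)x$. A violation of C5 would therefore give a nontrivial polynomial equation for $\pi$ on the ball of Example 2, which is impossible. ∎

*Proof of part (a).* In (A.4), take $v_{1k}=m_k^{1/2}a/M$ and all other blocks zero. Then $v^\top\Sigma v=\sigma^2/M$ and $|a-A^\top v|=O(1/m)$. This gives the upper bound.

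For the lower bound, fix $h\in\operatorname{ran}\Omega$ with $h_{10}=Va$. This is possible because the $c_{10}$ block of $\Omega$ is nonsingular. Then $a^\top h_{10}=\sigma^2$ and $\mathcal I(h)=M\sigma^2+O(n+K)$. Now apply (7). ∎

*Proof of part (b).* Sufficiency follows from (a), since $M\asymp Km$. For necessity, suppose that $K\ge cnm$ along a subsequence, for some $c>0$.

By C5 there is $g\in\operatorname{ran}\Omega$ with $g_{10}=0$, $g_{20}=0$ and $a^\top g_{11}=-1$. For $t\in(0,1)$, fix $g'\in\operatorname{ran}\Omega$ with $g'_{10}=Va-tg_{11}$. Put $\bar m=M/K$ and $h=t\bar mg+g'$. Then $a^\top h_{10}=\sigma^2+t$, and
$$
\sum_lh_{1l}m_k^{-l}=Va+t(\bar m/m_k-1)g_{11}+O(1/m).
$$

We evaluate the parts of (6).

- Since $\sum_km_k(\bar m/m_k-1)=0$, the terms with $j=1$ sum to $M\{\sigma^2+O(t^2)+o(1)\}$.
- Since $g_{20}=0$, the terms with $j=2$ sum to $O(K)=o(M)$.
- The terms with $j\ge3$ and the internal term sum to $O\{(K/m+n)(t^2m^2+1)\}=M\{O(t^2)+o(1)\}$.

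Hence, along the subsequence,
$$
\liminf M\mathcal V\ge\frac{(\sigma^2+t)^2}{\sigma^2+Ct^2},
$$
with $C$ independent of $t$. The right side exceeds $\sigma^2$ for small $t$. Lemma A4 verifies C5 in the examples. ∎

*Proof of part (c).* Write $h=mg$ and $u=\sum_lh_{1l}m^{-l}$. Then $h_{10}=u-g_{11}+O(|g|/m)$, and
$$
\frac{\mathcal I(h)}M=\frac{nm}K\,g^\top\Omega^+g+\|u\|_V^2+\frac m2\big\|g_{20}+O(|g|/m)\big\|_V^2+\frac16\|g_{30}\|_V^2+O(|g|^2/m).
$$
If $\mathcal I(h)=M$, then $g$ and $u$ are bounded, and every limit point has $g_{10}=0$ and $g_{20}=0$.

Conversely, fix any $u$, and any $g\in\operatorname{ran}\Omega$ with $g_{10}=0$ and $g_{20}=0$. We can obtain this pair in the limit by adding to $g$ an element of $\operatorname{ran}\Omega$ of size $O(1/m)$. The third term of the display then tends to zero.

Therefore $M\mathcal V$ converges to the supremum, over these pairs, of
$$
\frac{(a^\top u-a^\top g_{11})^2}{\|u\|_V^2+g^\top\Omega^+g/r+\|g_{30}\|_V^2/6}.
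$$
By the Cauchy–Schwarz inequality, this supremum is $\sigma^2+r\Gamma(r)$. ∎

### D. Proof of Theorem 4

Choose $J$ so that C3 holds, and put $\kappa_j=\sum_{l=0}^Jc_{jl}m^{-l}$. Let $\varphi^*$ stack $\varphi_{10},\dots,\varphi_{J0}$ and $a^\top\varphi_{11}$. By Lemma A4 there is a bounded mean-zero vector $s$ with $Q(d\varphi^*s^\top)=I$.

For $Q_\lambda=(1+\lambda^\top s)Q$, consider the map
$$
\lambda\mapsto(\kappa_1,\dots,\kappa_J,\,a^\top b)(Q_\lambda).
$$
Its Jacobian at zero is $I+O(1/m)$, and its second derivatives are bounded near zero, uniformly in $m$.

Let $\delta=\delta_0/\sqrt{n+1}$, with $\delta_0$ small. For large $m$, the inverse function theorem gives $\lambda=O(\delta)$ for which all the $\kappa_j$ are unchanged and $a^\top b$ increases by $\delta$. Since $\kappa_1$ is unchanged,
$$
\tau(Q_\lambda)-\tau(Q)=-\delta/m+O(\delta/m^2).
$$

The two laws have the same array $\gamma$. By Theorem 1, the total variation distance between their laws of the reports tends to zero. The chi-squared divergence for one internal observation is $O(\delta^2)$. So, for small $\delta_0$, the two laws of the internal sample are within $1/4$ in total variation, and $Q_\lambda\in\mathcal N(\epsilon/\sqrt{n+1})$.

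For large $m$, the two laws of all the data are therefore within $1/3$, while the targets differ by more than $\delta/(2m)$. Under one of the two laws, any estimator has error at least $\delta/(4m)$ with probability at least $1/3$. ∎

### E. Proofs of Corollary 1 and Remark 2

An invertible affine transformation of the reports does not change (6). So we may take $x_1\sim N(0,I)$ and let the reduced residual $e$ be independent of $x_1$ and standard normal. In (7) we may write $h=P(s\varphi)$ and replace $h^\top\Omega^+h$ by $Ps^2$, with $s$ ranging over the mean-zero functions in $L_2(P)$.

*Proof of Corollary 1.* The influence function of $\tau$ is $\sigma_0w\varepsilon$. Here $w$ is the standardized residual of $x_2$ on $x_1$, $\varepsilon$ is the standardized residual of the full regression, and $e=\rho w+(1-\rho^2)^{1/2}\varepsilon$. Thus
$$
E(w\varepsilon\mid x_1,e)=\rho(1-\rho^2)^{1/2}(e^2-1).
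$$
All the $\varphi_{jl}$ are functions of $(x_1,e)$, so (A.4) gives
$$
n\mathcal V/\sigma_0^2=1-2\rho^2(1-\rho^2)+\rho^2(1-\rho^2)\,n\mathcal V_*,
$$
where $\mathcal V_*$ is the quantity (7) for a target with influence function $e^2-1$. In particular $n\mathcal V\ge\sigma_0^2/2$, so Theorem 2 applies. It remains to show that $n\mathcal V_*=2n/(n+K_e)+o(1)$. We argue along subsequences.

We have $\varphi_{20}=xx^\top(e^2-2)+I$. Its intercept entry is $e^2-1$. Its other diagonal entries are $(e^2-1)+f_i$, where $f_i=(x_{1i}^2-1)(e^2-2)$ has variance 6. The functions $e^2-1,f_1,\dots,f_q$ are orthogonal to each other and to the off-diagonal entries.

Suppose first that $K/n\to\infty$. In (A.4), let $v$ average the intercept entry of the second cumulant over the studies. This gives $n\mathcal V_*\le2n/K+O(m^{-2})\to0$, as required.

Suppose next that $K=O(n)$. Apart from the terms with $j=1$, the information is
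$$
nPs^2+\frac K2\,|P(s\varphi_{20})|^2+o(nPs^2).
$$
The maximizer for the leading part is even in $e$, so it has $h_{10}=0$. For it, the terms with $j=1$ are $O(KPs^2/m)=o(nPs^2)$. These terms are nonnegative for every $s$, so they do not affect the limit. Minimizing over the components of $s$ along $f_1,\dots,f_q$ gives
$$
\mathcal V_*^{-1}=\{1+o(1)\}\Big(\frac n2+\frac K2+\frac q{2/K+6/n}\Big)=\{1+o(1)\}\frac{n+K_e}2 .\qquad∎
$$

*Proof of Remark 2.* Here $\sigma^2=1$. Put $H_3(t)=t^3-3t$. From
$$
T-\alpha=\overline{xe}-(\overline{xx^\top}-I)\,\overline{xe}+\cdots
$$
we obtain, modulo components of $\varphi_{10}$,
$$
a^\top\varphi_{11}=-eH_3(x_1),\qquad\varphi_{30}=x^{\otimes3}(e^3-6e).
$$
By parity, we need only consider $s$ that is odd in both $x_1$ and $e$. For such $s$, the constraint $g_{20}=0$ is automatic.

Let $u_1,u_2,u_3$ be the inner products of $s$ with $eH_3(x_1)$, $H_3(e)H_3(x_1)$ and $x_1H_3(e)$. These functions are orthogonal to each other and to $\varphi_{10}$, and have variances 6, 36 and 6. Hence $1/\Gamma(r)$ is the minimum, subject to $u_1=1$, of
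$$
\frac{u_1^2}6+\frac{u_2^2}{36}+\frac{u_3^2}6+\frac r6\big\{(u_2+3u_3-3u_1)^2+3u_3^2\big\}.
$$
Minimizing over $u_2$ and $u_3$ gives the stated formula. ∎
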